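\documentclass[12pt]{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\veps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\wh}{\widehat}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]

\begin{document}
\title[Adaptive tracking with infinite variance]
{On the almost sure limit theorem and the logarithm law for ARX processes in adaptive tracking with infinite variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the least squares self-tuning regulator of a causal and controllable ARX$(p,q)$ process with known input gain. The noise is independent, identically distributed and symmetric, with $\dP(|\veps|>t)\sim ct^{-\alpha}$ and $0<\alpha<2$. Its variance is infinite, and for $\alpha\le1$ it has no mean. We prove that the unmodified regulator is stable relative to the noise energy, and that the estimator is strongly consistent and satisfies an almost sure limit theorem with a non-Gaussian limit. The cumulative squared prediction error is almost surely $(\log n)^{4/\alpha+o(1)}$, while the noise energy is $n^{2/\alpha+o(1)}$. Divided by $((\log n)^2\log\log n)^{2/\alpha}$, it converges in distribution to an explicit positive stable variable. We also obtain the weak law that takes the place of the quadratic strong law.
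\end{abstract}

\maketitle

\section{INTRODUCTION}

\AA str\"om and Wittenmark \cite{AW} proposed to control a linear system by estimating its coefficients by least squares and using the estimates as if they were exact. Guo and Chen \cite{GC} proved that this regulator is stable and optimal. Guo \cite{Guo} then found its logarithm law: for a controllable ARX$(p,q)$ process with noise variance $\sigma^2$, the prediction errors $\pi_k$ satisfy
\begin{equation}\label{LOG}
\cR_n=\sum_{k=0}^n\pi_k^2\sim\sigma^2(p+q)\log n\qquad\text{a.s.}
\end{equation}
A central limit theorem and a law of the iterated logarithm for the estimator are given in \cite{Bercu,BV1}. Recently, Liu \cite{Liu} extended stability, consistency and the logarithm law to an unknown input gain. These results on ordinary least squares all assume a noise moment of order greater than two.

Under moment conditions of the same kind, Bercu and Vazquez \cite{BV2} established an almost sure central limit theorem (ASCLT) for the estimator, a quadratic strong law, and the convergence of the even moments of the tracking error. They observed that $\sigma^2$ does not appear in their Gaussian limit. This invites a question: what becomes of these laws when $\sigma^2$ is infinite? Even stability is then unclear. A large noise value perturbs the estimator and the regressor at the same time, and the controller multiplies the two perturbations.

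For stationary autoregressions without control, least squares is known to work well with infinite variance. Hannan and Kanter \cite{HK} obtained its almost sure rate, and Davis and Resnick \cite{DR} its limit distribution, a ratio of stable variables. We know of no counterpart for the self-tuning regulator. Nor do we know of a counterpart of \eqref{LOG}, even without control.

This paper answers the question for symmetric noise with Pareto-like tails of index $\alpha<2$. The loop is stable, and the estimator satisfies an almost sure limit theorem whose limit is of the Davis--Resnick type. The main new phenomenon concerns \eqref{LOG}. The regret $\cR_n$ remains polylogarithmic, but its order becomes $((\log n)^2\log\log n)^{2/\alpha}$, its limit is random, and $p+q$ is replaced by a constant which depends on the zeros of the plant.

The mechanism involves three noise values. Two nearby values with a large product displace the estimator. Much later, a single very large value reveals this displacement, and the regulator corrects it in $p+q$ steps.

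Section \ref{S2} describes the model and Section \ref{S3} states the results. Section \ref{S4} computes the constant in examples, and Section \ref{S5} concludes. Appendix A contains limit theorems for the noise alone, and Appendix B the analysis of the closed loop.

\section{ARX processes}\label{S2}

Let $p,q\ge1$ and $\delta=p+q$. With $R$ the backward shift, consider
$$A(R)X_{n+1}=B(R)U_n+\veps_{n+1},$$
where $A(z)=1-a_1z-\dots-a_pz^p$ and $B(z)=1+b_1z+\dots+b_qz^q$. Equivalently, $X_{n+1}=\theta^T\Phi_n+U_n+\veps_{n+1}$, where
$$\theta=(a_1,\dots,a_p,b_1,\dots,b_q)^T,\qquad \Phi_n=(X_n,\dots,X_{n-p+1},U_{n-1},\dots,U_{n-q})^T.$$
The least squares estimator and the control tracking a reference $(x_n)$ are
$$\wh\theta_{n+1}=\wh\theta_n+S_n^{-1}\Phi_n\bigl(X_{n+1}-U_n-\wh\theta_n^{\,T}\Phi_n\bigr),\qquad U_n=x_{n+1}-\wh\theta_n^{\,T}\Phi_n,$$
with $S_n=I_\delta+\sum_{k=0}^n\Phi_k\Phi_k^T$ and $S_{-1}=I_\delta$. Hence
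$$X_{n+1}-x_{n+1}=\pi_n+\veps_{n+1},\qquad \pi_n=(\theta-\wh\theta_n)^T\Phi_n.$$
All processes are adapted to a filtration $(\cF_n)$, and $\Phi_0,\wh\theta_0$ are arbitrary. We make three assumptions.

\smallskip
\noindent\textbf{(H1)} The process is causal and controllable: $B$ has no zero in $|z|\le1$, the polynomials $A-1$ and $B$ are coprime, and $(a_p,b_q)\ne(0,0)$.

\noindent\textbf{(H2)} Each $\veps_{n+1}$ is independent of $\cF_n$ and has the law of a symmetric variable $\veps$ with $t^\alpha\dP(|\veps|>t)\to c$ as $t\to\infty$, where $0<\alpha<2$ and $0<c<\infty$.

\noindent\textbf{(H3)} The reference is predictable and $\sum_{k=1}^nx_k^2=O(n)$ a.s.
\smallskip

Assumption (H2) covers the non-Gaussian symmetric stable laws, and the Student laws with fewer than two degrees of freedom. Assumption (H3) covers all bounded predictable references.

Let $u$ be the first canonical vector of $\dR^\delta$, and let $v$ be the sum of the first and the $(p+1)$th. Define the matrix $F$ by
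$$Fy=(0,y_1,\dots,y_{p-1},-\theta^Ty,y_{p+1},\dots,y_{\delta-1})^T.$$
The closed loop reads
\begin{equation}\label{STATE}
\Phi_{n+1}=F\Phi_n+u\,\veps_{n+1}+v\,(x_{n+1}+\pi_n).
\end{equation}
The nonzero eigenvalues of $F$ are the inverses of the zeros of $B$. We can therefore fix $0<\rho<1$ and a norm with $\|Fy\|_*\le\rho\|y\|_*$. Put
$$g_i=F^iu,\qquad L_i=\sum_{l=0}^{i-1}g_lg_l^T,\qquad L=\sum_{l=0}^\infty g_lg_l^T,$$
with $L_0=0$. The matrix $L$ is that of \cite{BV2}.

If $P=(A-1)/B$, then $\sum_ig_iz^i=(1,\dots,z^{p-1},P,\dots,z^{q-1}P)^T$. By (H1) and Sylvester's resultant theorem, these $\delta$ functions form a basis of
$$\mathcal K=\{C/B:\ C\text{ a real polynomial},\ \deg C<\delta\}.$$
So $L$ is invertible and, by the Cayley--Hamilton theorem, $g_0,\dots,g_{\delta-1}$ is a basis of $\dR^\delta$.

Let $h_i=L^{-1/2}g_i$, and let $\check h_i$ be the component of $h_i$ orthogonal to $h_0,\dots,h_{i-1}$. With $\Gamma$ denoting Euler's function, set
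\begin{equation}\label{CONST}
D_\alpha=\sum_{j=0}^\infty\Bigl(\sum_{i=0}^{\delta-1}\langle h_j,\check h_i\rangle^2\Bigr)^{\alpha/2},\qquad
K_\alpha=\frac1{\Gamma(1+\alpha)\Gamma(1-\alpha/2)^2}.
\end{equation}
Finally, let $Z_0,Z_1,\dots$ be independent. The variable $Z_0$ is positive stable, with $\dE[\exp(-\lambda Z_0)]=\exp(-\Gamma(1-\alpha/2)\lambda^{\alpha/2})$. For $i\ge1$, $Z_i$ is symmetric $\alpha$-stable with $\dP(|Z_i|>t)\sim t^{-\alpha}$.

\section{MAIN RESULTS}\label{S3}

We begin with stability, consistency and the almost sure order of the regret.

\begin{thm}\label{T1}
Assume (H1)--(H3). Almost surely, for every $\epsilon>0$,
\begin{equation}\label{STAB}
\sum_{k=1}^n\|\Phi_k\|^2=O\Bigl(\sum_{k=1}^n\veps_k^2\Bigr),\qquad \|\wh\theta_n-\theta\|=O(n^{-1/\alpha+\epsilon}),
\end{equation}
and
\begin{equation}\label{EXPO}
\lim_{n\to\infty}\frac{\log\cR_n}{\log\log n}=\frac4\alpha.
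\end{equation}
\end{thm}

\begin{rem}
As $\alpha$ increases to $2$, the exponent in \eqref{EXPO} tends to $2$, whereas the exponent in \eqref{LOG} is $1$.
\end{rem}

The average costs $C_n(m)=\frac1n\sum_{k=1}^n(X_k-x_k)^{2m}$ of \cite{BV2} now diverge. They still match their ideal values $\Gamma_n(m)=\frac1n\sum_{k=1}^n\veps_k^{2m}$.

\begin{cor}\label{C1}
Assume (H1)--(H3). For every integer $m\ge1$ and every $\epsilon>0$,
$$C_n(m)/\Gamma_n(m)=1+O(n^{-1/\alpha+\epsilon})\qquad\text{a.s.}$$
\end{cor}

The ASCLT takes the following form.

\begin{thm}\label{T2}
Assume (H1)--(H3), and let $\mu$ be the law of $Z_0^{-1}L^{-1}\sum_{i\ge0}g_iZ_{i+1}$. Then $(n/\log n)^{1/\alpha}(\wh\theta_n-\theta)$ converges in distribution to $\mu$, and
$$\frac1{\log n}\sum_{k=2}^n\frac1k\,\delta_{(k/\log k)^{1/\alpha}(\wh\theta_k-\theta)}\Rightarrow\mu\qquad\text{a.s.}$$
\end{thm}

\begin{rem}
The tail constant $c$ does not appear in $\mu$, just as $\sigma^2$ does not appear in the Gaussian limit of \cite{BV2}.
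\end{rem}

The law $\mu$ has no moment of order $\alpha$. This critical order governs the regret, and it brings in an iterated logarithm. Put
$$\ell_n=(\log n)^2\log\log n.$$

\begin{thm}\label{T3}
Assume (H1)--(H3). For every norm $\phi$ on $\dR^\delta$,
$$\frac1{\ell_n}\sum_{k=1}^n\phi(\wh\theta_k-\theta)^\alpha\longrightarrow K_\alpha\sum_{i=0}^\infty\phi(L^{-1}g_i)^\alpha\qquad\text{in probability.}$$
\end{thm}

\begin{rem}
For $\phi(y)^2=y^TLy$, the series equals $\sum_i\|h_i\|^\alpha$. The constant in the quadratic strong law of \cite{BV2} is $\sum_i\|h_i\|^2=p+q$.
\end{rem}

Our principal result replaces the logarithm law \eqref{LOG}.

\begin{thm}\label{T4}
Assume (H1)--(H3). Then
$$\frac{\cR_n}{\ell_n^{2/\alpha}}\longrightarrow\bigl(c\,K_\alpha D_\alpha\bigr)^{2/\alpha}Z_0\qquad\text{in distribution.}$$
\end{thm}

\section{Examples}\label{S4}

Give $\mathcal K$ the $\ell^2$ norm of Taylor coefficients. The map $y\mapsto\sum_j\langle y,h_j\rangle z^j$ is an isometry from $\dR^\delta$ onto $\mathcal K$. It sends the orthogonal complement of $h_0,\dots,h_{i-1}$ onto the functions divisible by $z^i$. Hence, for $i<\delta$, it sends $\check h_i$ to $E_i/\|E_i\|^2$, where $E_i$ is the element of least norm in $\mathcal K$ of the form $z^i+O(z^{i+1})$. So $\langle h_j,\check h_i\rangle$ is the $j$th coefficient of $E_i/\|E_i\|^2$.

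It follows that $D_\alpha$ depends on the plant only through $p$, $q$ and $B$. For $i<p$ we have $E_i=z^i$. If $B=1$, this holds for all $i<\delta$, and $D_\alpha=p+q$.

If $q=1$, then $E_p=z^p/B$ and
$$D_\alpha=p+\frac{(1-b_1^2)^\alpha}{1-|b_1|^\alpha}.$$
As the zero of $B$ approaches the unit circle, $D_\alpha$ tends to $p$ if $\alpha>1$, to $p+2$ if $\alpha=1$, and to infinity if $\alpha<1$.

If $q=2$, put $r=b_1/(1+b_2)$, $1/B=\sum_j\beta_jz^j$ and $\beta_{-1}=0$. Then $E_p=z^p(1+rz)/B$ and $E_{p+1}=z^{p+1}/B$, which gives
$$D_\alpha=p+(1-b_2^2)^\alpha\sum_{j\ge0}\bigl((\beta_j+r\beta_{j-1})^2+(1-r^2)^2\beta_{j-1}^2\bigr)^{\alpha/2}.$$
The ARX$(2,2)$ example of \cite{BV2} has $b_1=2/5$ and $b_2=1/4$, for which $D_1\approx4.50$.

For standard Cauchy noise, $\alpha=1$ and $c=2/\pi$. Theorem \ref{T4} then says that $\cR_n/((\log n)^4(\log\log n)^2)$ converges in distribution to $2D_1^2/(\pi^3\mathcal N^2)$, where $\mathcal N$ is standard normal.

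\section{Conclusion}\label{S5}

Under (H1)--(H3), the least squares regulator needs no modification to cope with infinite variance, and we have identified the limit laws of its estimator and of its regret. The proofs use both the symmetry of the noise and the form of its tail. Skewed noise, the boundary case $\alpha=2$ and an unknown input gain are not treated here.

\section*{Appendix A\\ On sums and products of heavy-tailed variables}
\renewcommand{\thesection}{\Alph{section}}
\setcounter{section}{1}\setcounter{equation}{0}\setcounter{lem}{0}

The letter $C$ denotes deterministic constants. In almost sure statements, the constant in $O(\cdot)$ may depend on the path. We write $y_n\le n^{r+o(1)}$ if $y_n=O(n^{r+\epsilon})$ for every $\epsilon>0$, and similarly for lower bounds and for powers of $\log n$.

By (H2), there is $c_0>0$ with $c_0(1\wedge t^{-\alpha})\le\dP(|\veps|>t)\le Ct^{-\alpha}$ for all $t>0$. Therefore
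\begin{equation}\label{TR}
\dE[\veps^2\ind_{|\veps|\le t}]\le Ct^{2-\alpha},\quad \dE[1\wedge s^2\veps^2]\le C|s|^\alpha,\quad \dE[1\wedge s^2\veps^4]\le C|s|^{\alpha/2}.
\end{equation}

\begin{lem}\label{A1}
Let $(\psi_k)$ be a predictable sequence of vectors, and put $\Psi_n=1+\sum_{k\le n}\|\psi_k\|^\alpha$. For every $\epsilon>0$,
$$\Bigl\|\sum_{k\le n}\psi_k\veps_k\Bigr\|+\Bigl(\sum_{k\le n}\|\psi_k\|^2\veps_k^2\Bigr)^{1/2}=O(\Psi_n^{1/\alpha+\epsilon})\qquad\text{a.s.}$$
If $\Psi_n\le a$ for a constant $a$, then $\dP(\max_{m\le n}\|\sum_{k\le m}\psi_k\veps_k\|^\alpha>t)\le Ca/t$.
\end{lem}

\begin{proof}
Put $\psi_k'=\psi_k\Psi_k^{-1/\alpha-\epsilon}$. Then $\sum\|\psi_k'\|^\alpha\le1/(\alpha\epsilon)$, so $\sum\dE[1\wedge\|\psi_k'\veps_k\|^2]<\infty$ by \eqref{TR}. Hence $\sum\|\psi_k'\veps_k\|^2<\infty$ a.s. By symmetry, the terms $\psi_k'\veps_k\ind_{\|\psi_k'\veps_k\|\le1}$ are the increments of a martingale bounded in $L^2$. So $\sum\psi_k'\veps_k$ converges a.s., and Abel summation gives the first claim. For the second, truncate $\psi_k\veps_k$ at $t^{1/\alpha}$ and use Doob's inequality with \eqref{TR}.
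\end{proof}

Put $Q_n=1+\sum_{k=1}^n\veps_k^2$, with $Q_n=1$ for $n\le0$.

\begin{lem}\label{A2}
For every $r>0$ and $n\ge1$, $\dE[Q_n^{-r}]\le C_rn^{-2r/\alpha}$. Moreover, $n^2\dE[Q_n^{-\alpha}]\to2K_\alpha/c^2$. Almost surely,
$$n^{2/\alpha}(\log n)^{-o(1)}\le Q_n\le n^{2/\alpha+o(1)},\qquad\sum_{k\le n}|\veps_k|^\alpha\le n^{1+o(1)}.$$
\end{lem}

\begin{proof}
Comparing $Q_n$ with its largest term, and using $Q_n\ge1$, we get $\dP(Q_n\le tn^{2/\alpha})\le\exp(-c_0t^{-\alpha/2})$. This gives the moment bound and, by Borel--Cantelli along $n=2^m$, the almost sure lower bound. Since $n^{-2/\alpha}Q_n$ converges in law to $c^{2/\alpha}Z_0$, the limit follows from
$$\dE[Z_0^{-\alpha}]=\frac1{\Gamma(\alpha)}\int_0^\infty\lambda^{\alpha-1}\dE[\exp(-\lambda Z_0)]\,d\lambda=2K_\alpha.$$
The upper bound on $Q_n$ is Lemma \ref{A1} with $\psi_k=1$. The last bound follows from $|\veps_k|^\alpha\le|\veps_k|^rQ_n^{(\alpha-r)/2}$ and the strong law, with $r<\alpha$ close to $\alpha$.
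\end{proof}

We shall often remove a few terms from $Q_k$. If $\Xi\ge0$ is a function of at most four noise values, removing them gives
\begin{equation}\label{REM}
\dE[\Xi\,Q_k^{-r}]\le\dE[\Xi]\,\dE[Q_{k-4}^{-r}]\le C_rk^{-2r/\alpha}\dE[\Xi].
\end{equation}

The regressor and the martingale of the ideal closed loop are
$$\Phi_n^0=\sum_{j=1}^ng_{n-j}\veps_j,\qquad M_n^0=\sum_{k=1}^n\Phi_{k-1}^0\veps_k.$$
A \emph{pair} is $e=(l,j)$ with $1\le l<j$. Its \emph{lag} is $i=i(e)=j-l-1$, and we write $e\le k$ if $j\le k$. Put
$$z_e=g_i\veps_l\veps_j,\qquad Y_e=(\rho^i|\veps_l\veps_j|)^\alpha,\qquad\kappa=\rho^{\alpha/2}.$$
Then $M_k^0=\sum_{e\le k}z_e$ and $\|z_e\|^\alpha\le CY_e$.

We use the classical estimate for products (see \cite{DR})
\begin{equation}\label{PROD}
\dP(|\veps_1\veps_2|^\alpha>t)\sim c^2t^{-1}\log t.
\end{equation}
It yields $\dP(Y_e>t)\le C\kappa^it^{-1}\log(2+t)$ for all $t>0$. Integrating, for $t\ge2$, $r>1$ and $0<s<t$,
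\begin{align}
\dE[Y_e^r\ind_{Y_e\le t}]&\le C_r\kappa^it^{r-1}\log t,\label{Y1}\\
\dE[Y_e^{1/2}\ind_{Y_e>t}]&\le C\kappa^it^{-1/2}\log t,\label{Y2}\\
\dE[Y_e\ind_{s<Y_e\le t}]&\le C\kappa^i(1+\log(t/s))\log t.\label{Y3}
\end{align}

Let $\cG=\sigma(|\veps_j|,j\ge1)$. Given $\cG$, the signs of the noise are independent and symmetric. So the $z_e$ are conditionally orthogonal, and for any $\cG$-measurable set $\mathcal E$ of pairs, $k\mapsto\sum_{e\in\mathcal E,e\le k}z_e$ is conditionally a martingale. Doob's inequality gives
\begin{equation}\label{DOOB}
\dE\Bigl[\max_k\Bigl\|\sum_{e\in\mathcal E,\,e\le k}z_e\Bigr\|^2\Bigm|\cG\Bigr]\le C\sum_{e\in\mathcal E}Y_e^{2/\alpha}.
\end{equation}
If $\mathcal E$ is deterministic, truncation at $Y_e\le t$ and \eqref{Y1} give, for $t\ge2$,
\begin{equation}\label{MAXI}
\dE\Bigl[1\wedge t^{-2/\alpha}\max_k\Bigl\|\sum_{e\in\mathcal E,\,e\le k}z_e\Bigr\|^2\Bigr]\le C\,\frac{\log t}t\sum_{e\in\mathcal E}\kappa^{i(e)}.
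\end{equation}

\begin{lem}\label{A3}
The sequence $(n/\log n)^{1/\alpha}M_n^0/Q_n$ converges in distribution to $Z_0^{-1}\sum_ig_iZ_{i+1}$. Almost surely, its logarithmically weighted empirical measures converge to the same law, and
\begin{equation}\label{UP0}
\sum_{k\le n}\|M_k^0/Q_k\|^\alpha\le(\log n)^{2+o(1)}.
\end{equation}
\end{lem}

\begin{proof}
Under (H2), the theorem of Davis and Resnick \cite[Theorem 3.3]{DR} states that, for every $I$,
$$\Bigl(\frac{\sum_{k\le n}\veps_k^2}{n^{2/\alpha}},\frac{\sum_{k\le n}\veps_k\veps_{k+1}}{(n\log n)^{1/\alpha}},\dots,\frac{\sum_{k\le n}\veps_k\veps_{k+I}}{(n\log n)^{1/\alpha}}\Bigr)$$
converges in distribution to $c^{2/\alpha}(Z_0,\dots,Z_I)$. By \eqref{MAXI} with $t=n\log n$, large lags are uniformly negligible. Thus
$$\Xi_n=\bigl(n^{-2/\alpha}Q_n,\ (n\log n)^{-1/\alpha}M_n^0\bigr)$$
converges in distribution to $c^{2/\alpha}(Z_0,\sum_ig_iZ_{i+1})$.

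The almost sure version follows by the argument of Lacey and Philipp \cite{LP}. Let $\Xi_{k,n}$ be $\Xi_n$ with $\veps_1,\dots,\veps_k$ replaced by zero. It is independent of $\Xi_k$. By \eqref{TR} and \eqref{MAXI}, $\dE[1\wedge\|\Xi_n-\Xi_{k,n}\|^2]\le Ck/n$. For bounded Lipschitz $h$, the covariance of $h(\Xi_k)$ and $h(\Xi_n)$ is therefore $O(\sqrt{k/n})$.

The logarithmic average of $h(\Xi_k)$ up to $n$ thus has variance $O(1/\log n)$. It converges a.s.\ along $n=2^{m^2}$, and then along all $n$ because $h$ is bounded. We conclude with a countable family of functions $h$ and the continuous mapping theorem.

For \eqref{UP0}, we use the following fact: if $\xi_m\ge0$ and $\sup_m\dE[\xi_m^r]<\infty$ for all $0<r<1$, then
\begin{equation}\label{XI}
\xi_1+\dots+\xi_m\le m^{1+o(1)}\qquad\text{a.s.}
\end{equation}
Indeed, $\sum_m\xi_m^r/m^{1+\epsilon}<\infty$ a.s.\ and $(\sum\xi_m)^r\le\sum\xi_m^r$. By \eqref{MAXI}, this applies to $\xi_m=(m2^m)^{-1}\max_{k\le2^m}\|M_k^0\|^\alpha$. By Lemma \ref{A2}, the block $2^{m-1}<k\le2^m$ contributes at most $m^{1+o(1)}\xi_m$ to \eqref{UP0}.
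\end{proof}

The next lemma is a weak law for variables of infinite mean, in the spirit of Feller's treatment of the St.~Petersburg game \cite{Feller}.

\begin{lem}\label{A4}
For every norm $\phi$ on $\dR^\delta$, we have in probability
$$\frac1{\ell_n}\sum_{k\le n}\phi\Bigl(\frac{M_k^0}{Q_k}\Bigr)^\alpha\longrightarrow K_\alpha\sum_{i\ge0}\phi(g_i)^\alpha,\qquad\frac1{\ell_n^{2/\alpha}}\max_{k\le n}\frac{\|M_k^0\|^2}{Q_k}\longrightarrow0.$$
\end{lem}

\begin{proof}
Write $N=\log n$, $\ell=\ell_n=N^2\log N$ and $G=\sum_i\phi(g_i)^\alpha$.

\emph{Step 1: truncation and the maximum.} Let $\Omega_n\in\cG$ be the event that $Y_e\le j\ell$ for all $e=(l,j)\le n$ and $|\veps_j|^\alpha\le n^2$ for all $j\le n$. Then $\dP(\Omega_n^c)\le CN^2/\ell+C/n\to0$.

Let $\bar M_k$ be the part of $M_k^0$ made of the pairs with $Y_e\le j\ell$. For $2^m\le n$, the bounds \eqref{DOOB}, \eqref{REM} and \eqref{Y1} give
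$$\dE\Bigl[\max_{2^m\le k<2^{m+1}}\|\bar M_k\|^2/Q_k\Bigr]\le C\,2^{-2m/\alpha}\,2^m(2^m\ell)^{2/\alpha-1}N=CN\ell^{2/\alpha-1}.$$
The sum over $m$ is $O(\ell^{2/\alpha}/\log N)$, which proves the second claim.

\emph{Step 2: one pair dominates.} Call $e\le k$ \emph{big at time $k$} if $Y_e>kN$. Let $z_k^*$ be the vector $z_e$ of the big pair with largest $Y_e$. Ties are broken in a fixed order, and $z_k^*=0$ if no pair is big. Put
$$\Delta_k=\sum_{e\ne e'\text{ big}}\sqrt{Y_eY_{e'}},\qquad\Delta_k'=\Bigl(\sum_{e\le k}Y_e^{2/\alpha}\ind_{Y_e\le kN}\Bigr)^{\alpha/2}.$$
The sum of $Y_e$ over the big pairs other than the largest is at most $\Delta_k$. By \eqref{DOOB}, Jensen's inequality and the subadditivity of $t^{\alpha/2}$,
$$\dE[\|M_k^0-z_k^*\|^\alpha\mid\cG]\le C(\Delta_k+\Delta_k').$$
Also,
$$0\le\sum_{e\text{ big}}\phi(z_e)^\alpha-\phi(z_k^*)^\alpha\le C\Delta_k.$$

H\"older's inequality, Lemma \ref{A2} and \eqref{Y1} give $\dE[Q_k^{-\alpha}\Delta_k']\le CN/k$. We claim that also $\dE[\ind_{\Omega_n}Q_k^{-\alpha}\Delta_k]\le CN/k$.

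By \eqref{REM} and \eqref{Y2}, disjoint pairs contribute at most $Ck^{-2}(k(kN)^{-1/2}N)^2=CN/k$. If $e$ and $e'$ share one index, then $\sqrt{Y_eY_{e'}}$ has the form $\kappa^{i+i'}|\veps|^\alpha|\veps'\veps''|^{\alpha/2}$ with three independent noise values. Its expectation on $\{|\veps|^\alpha\le n^2\}$ is at most $CN\kappa^{i+i'}$. There are at most $4k$ such couples with given lags, so \eqref{REM} proves the claim.

Summed over $k\le n$, these errors are $O_{\dP}(N^2)=o_{\dP}(\ell)$. We now use Minkowski's inequality if $\alpha\ge1$, and subadditivity if $\alpha<1$. Since $\dP(\Omega_n)\to1$, it remains to show that $\Lambda_n/\ell\to K_\alpha G$ in probability, where
$$\Lambda_n=\sum_{k\le n}Q_k^{-\alpha}\sum_{e\le k}\Theta_{e,k},\qquad\Theta_{e,k}=\phi(z_e)^\alpha\ind_{kN<Y_e\le k\ell}.$$

\emph{Step 3: the mean.} By \eqref{Y3}, $\dE[\Theta_{e,k}]\le C\kappa^iN\log N$. Fix $0<\epsilon<1$ and a lag $i$. By \eqref{PROD}, uniformly for $n^\epsilon\le k\le n$,
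\begin{equation}\label{MEAN}
\dE[\Theta_{e,k}]\sim c^2\phi(g_i)^\alpha\log k\,\log N.
\end{equation}
Put $m_k=\sum_{e\le k}\dE[\Theta_{e,k}]$, so that $m_k\le CkN\log N$. We use dominated convergence in $i$, Lemma \ref{A2} and $\sum_{k\le n}k^{-1}\log k\sim N^2/2$. Letting $\epsilon\to0$, we obtain
\begin{equation}\label{SUM}
\sum_{k\le n}m_k\,\dE[Q_{k-4}^{-\alpha}]\sim K_\alpha G\,\ell.
\end{equation}

To bound $\dE[\Lambda_n]$ from below, we must control the contribution of $e=(l,j)$ to $Q_k$. If $\Theta_{e,k}\ne0$ and $|\veps_l|^\alpha>k/N$, then $|\veps_j|^\alpha\le C_iN\ell$. Integrate first in $\veps_l$ and then in $\veps_j$. Each integration costs $O(\log N)$, so this event contributes $O((\log N)^2)$ to \eqref{MEAN}, which is negligible. The same holds with $l$ and $j$ exchanged.

Outside these two events, $Q_k\le Q'+2(k/N)^{2/\alpha}$, where $Q'$ has the law of $Q_{k-2}$ and is independent of $(\veps_l,\veps_j)$. By Fatou's lemma, uniformly for $n^\epsilon\le k\le n$,
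$$k^2\,\dE\bigl[(Q'+2(k/N)^{2/\alpha})^{-\alpha}\bigr]\ge2K_\alpha/c^2-o(1).$$
Keeping finitely many lags, then letting their number grow and $\epsilon\to0$, we get $\liminf\dE[\Lambda_n]/\ell\ge K_\alpha G$.

\emph{Step 4: the second moment.} Consider the terms $(e,k)$, $(e',k')$ of $\Lambda_n^2$ with $k\le k'$. Remove the indices of $e$ and $e'$ from $Q_k$ and $Q_{k'}$. What remains of $Q_k^{-\alpha}Q_{k'}^{-\alpha}$ is independent of the two pairs, and its expectation is at most $C(kk')^{-2}$ by the Cauchy--Schwarz inequality. There are three cases.

Suppose that $e$ and $e'$ share an index or are equal. By \eqref{Y1} with $r=2$,
$$\dE[\Theta_{e,k}\Theta_{e',k'}]\le C\kappa^{(i+i')/2}\sqrt{kk'}\,\ell N.$$
There are at most $4k$ such couples with given lags. Their total is at most $C\ell N\sum_{k\le k'}k^{-1/2}k'^{-3/2}\le C\ell N^2=o(\ell^2)$.

Suppose that $e$ and $e'$ are disjoint and $k'<Nk$. The total is at most
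$$C(N\log N)^2\sum_{k\le k'<Nk}\frac1{kk'}\le C(N\log N)^3=o(\ell^2).$$

Suppose that $e$ and $e'$ are disjoint and $k'\ge Nk$. Remove also the first $k$ noise values from $Q_{k'}$. The two factors become independent, and the expectation of their product is at most
$$\dE[Q_{k-4}^{-\alpha}]\,\dE[Q_{k'-k-4}^{-\alpha}]=(1+o(1))\,\dE[Q_{k-4}^{-\alpha}]\,\dE[Q_{k'-4}^{-\alpha}],$$
uniformly, by Lemma \ref{A2}.

With \eqref{SUM}, we obtain $\limsup\dE[\Lambda_n^2]/\ell^2\le(K_\alpha G)^2$. Together with Step 3, this shows that $\Lambda_n/\ell\to K_\alpha G$ in $L^2$.
\end{proof}

\section*{Appendix B\\ Proofs of the main results}
\setcounter{section}{2}\setcounter{equation}{0}\setcounter{lem}{0}

Assumptions (H1)--(H3) are in force. Put $M_n=\wh\theta_0-\theta+\sum_{k=1}^n\Phi_{k-1}\veps_k$, so that $\wh\theta_n-\theta=S_{n-1}^{-1}M_n$. Define
$$V_n=M_n^TS_{n-1}^{-1}M_n,\qquad s_n=\Phi_n^TS_{n-1}^{-1}\Phi_n,\qquad f_n=\frac{s_n}{1+s_n}.$$
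Then $\pi_n^2\le V_ns_n$ and $\sum_{k\le n}f_k\le\log\det S_n$. We also have the usual energy identity for least squares (see \cite{LW,Guo}),
\begin{equation}\label{EN}
V_{n+1}=V_n+\veps_{n+1}^2-(1-f_n)(\pi_n+\veps_{n+1})^2.
\end{equation}

Our first bound uses no cancellation in the noise. Guo and Chen \cite{GC} control bursts through the decrease of the trace of $S_n^{-1}$. We use instead a determinant adapted to the size of the noise.

\begin{lem}\label{B1}
Almost surely, $\|\Phi_n\|$ grows at most polynomially. Consequently, $\sum_{k\le n}f_k=O(\log n)$.
\end{lem}

\begin{proof}
Fix $n$ and put $Y^2=V_0+Q_n+\sum_{k\le n}x_k^2$. By \eqref{EN}, $V_k\le Y^2$ for $k\le n$. For a constant $T$ to be chosen, let
$$d_k=\frac{\det(S_{k-1}+TY^2I_\delta)}{\det S_{k-1}}=\det(I_\delta+TY^2S_{k-1}^{-1}).$$
This sequence decreases and lies in $[1,(1+TY^2)^\delta]$. Put $r_k=\sqrt{d_k/d_{k+1}}\ge1$. The matrix determinant lemma gives
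$$r_k^2=\frac{1+s_k}{1+\Phi_k^T(S_{k-1}+TY^2I_\delta)^{-1}\Phi_k}\ge\frac{s_k}{1+\|\Phi_k\|^2/(TY^2)}.$$
Hence $|\pi_k|\le Y\sqrt{s_k}\le r_k(Y+\|\Phi_k\|/\sqrt T)$. If $T$ is large enough, \eqref{STATE} yields, for some $\rho'<1$ and all $k<n$,
$$\|\Phi_{k+1}\|_*\le r_k(\rho'\|\Phi_k\|_*+CY).$$
The product of the $r_k$ is at most $(1+TY^2)^{\delta/2}$, so $\|\Phi_n\|\le CY^\delta(Y+\|\Phi_0\|)$. Finally, $Y$ grows polynomially by Lemma \ref{A2} and (H3).
\end{proof}

Put $\beta=1/\alpha-1/2>0$ and fix $0<\eta<(\beta\wedge1)/10$. Call an index $j$ \emph{large} if $|\veps_j|>j^{1/\alpha-\eta}$. Its \emph{window} is $[j,j+w_j]$, where $w_j=\lceil(\log j)^2\rceil$. We record three facts.

First, by the strong law for independent events, the number of large $j\le n$ is a.s.\ equivalent to $cn^{\alpha\eta}/(\alpha\eta)$.

Second, $\sum_jj^{-1+\alpha\eta}w_jj^{-2\alpha\eta}<\infty$. So, almost surely, all but finitely many large $j$ satisfy
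\begin{equation}\label{ISO}
|\veps_l|\le j^{2\eta}\qquad\text{for }0<|l-j|\le2w_j.
\end{equation}
In particular, the windows are eventually disjoint.

Third, the probability that $n$ lies in a window tends to zero.

We also note that $\rho^{w_j}$ decreases faster than any power of $j$.

\begin{lem}\label{B2}
Almost surely,
\begin{equation}\label{RATES}
\|S_n^{-1}\|\le n^{-2/\alpha+o(1)},\quad\|M_n\|\le n^{1/\alpha+o(1)},\quad\|\wh\theta_n-\theta\|\le n^{-1/\alpha+o(1)}.
\end{equation}
Moreover, with $\Phi_n^1=\Phi_n-\Phi_n^0$, almost surely
\begin{equation}\label{SUMS}
\sum_{k\le n}\|\Phi_k\|^2=O(Q_n),\quad\sum_{k\le n}\|\Phi_k\|^{\alpha/2}=O(n),\quad\sum_{k\le n}\|\Phi_k^1\|^2=O(n).
\end{equation}
\end{lem}

\begin{proof}
Let $W_n=\sum_{k<n}(1-f_k)\pi_k^2$. By \eqref{EN},
$$V_n+W_n=V_0-2\sum_{k<n}(1-f_k)\pi_k\veps_{k+1}+\sum_{k<n}f_k\veps_{k+1}^2.$$
H\"older's inequality and Lemma \ref{B1} give
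$$\sum_{k<n}|(1-f_k)\pi_k|^\alpha\le n^{1-\alpha/2}W_n^{\alpha/2},\qquad\sum_{k<n}f_k^{\alpha/2}\le n^{1-\alpha/2+o(1)}.$$
By Lemma \ref{A1}, $V_n+W_n=O((n^\beta W_n^{1/2})^{1+\epsilon}+n^{2\beta+\epsilon})$ for every $\epsilon>0$. Hence
\begin{equation}\label{VW}
V_n+W_n\le n^{2\beta+o(1)}.
\end{equation}

We next show that one large noise value excites all directions. Only $O(\log n)$ indices $k\le n$ have $f_k>1/2$, whereas the number of large indices in $[n/3,n/2]$ is of order $n^{\alpha\eta}$. For $n$ large enough, one of these large indices $j$ therefore satisfies \eqref{ISO} and has $f_k\le1/2$ for all $|k-j|\le w_j$.

For these $k$, we have $|\pi_k|\le n^{\beta+o(1)}$ by \eqref{VW}, and $x_{k+1}=O(\sqrt n)$. Iterate \eqref{STATE} from time $j-w_j$, where the state is polynomially bounded. For $0\le i<\delta$, we get
$$\|\Phi_{j+i}-\veps_jg_i\|\le n^{\max(\beta,1/2)+o(1)}=o(|\veps_j|).$$
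Thus $S_n\ge\veps_j^2(L_\delta+o(1))$, and $L_\delta$ is positive definite. As $\eta$ can be taken arbitrarily small, the first bound in \eqref{RATES} follows.

With \eqref{VW}, this gives $\|\wh\theta_n-\theta\|^2\le V_n\|S_{n-1}^{-1}\|\le n^{-1+o(1)}$. So $\pi_n=o(\|\Phi_n\|)$, and \eqref{STATE} is eventually a contraction with inputs $\veps_n$ and $x_n$. For every $r>0$,
$$\sum_{k\le n}\|\Phi_k\|^r=O\Bigl(1+\sum_{k\le n}(|\veps_k|^r+|x_k|^r)\Bigr).$$
The cases $r=2$ and $r=\alpha/2$ give the first two bounds in \eqref{SUMS}. The case $r=\alpha$ gives $\sum_{k\le n}\|\Phi_k\|^\alpha\le n^{1+o(1)}$, and Lemma \ref{A1} completes \eqref{RATES}.

Finally, summation over dyadic blocks gives $\cR_n\le n^{o(1)}$. The last bound in \eqref{SUMS} then follows from
$$\Phi_n^1=F^n\Phi_0+\sum_{j=1}^nF^{n-j}v(x_j+\pi_{j-1}).\qedhere$$
\end{proof}

\begin{lem}\label{B3}
Almost surely,
\begin{equation}\label{SAPP}
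\Bigl\|S_{k-1}-\sum_{j<k}\veps_j^2L_{k-j}\Bigr\|\le k^{2/\alpha-\beta+o(1)}.
\end{equation}
The vectors $r_k=\wh\theta_k-\theta-L^{-1}M_k/Q_k$ satisfy $\sum_k\|r_k\|^\alpha<\infty$ a.s., and $n^{1/\alpha}r_n\to0$ in probability. Moreover, Lemmas \ref{A3} and \ref{A4} remain true with $M_k$ in place of $M_k^0$.
\end{lem}

\begin{proof}
By \eqref{SUMS} and the Cauchy--Schwarz inequality, replacing $\Phi$ by $\Phi^0$ in $S_{k-1}$ costs at most $k^{1/\alpha+1/2+o(1)}=k^{2/\alpha-\beta+o(1)}$. The diagonal terms in the noise then give the sum in \eqref{SAPP}. The other terms are bounded by $C\sum_{l<j<k}\rho^{j-l}|\veps_l\veps_j|$. For $r<\alpha\wedge1$, the $r$th moment of this increasing sequence is $O(k)$. By Borel--Cantelli along powers of two, it is a.s.\ at most $k^{\max(1,1/\alpha)+o(1)}$. This proves \eqref{SAPP}.

Suppose that $k$ lies in no window. Since $\|L-L_i\|\le C\rho^{2i}$, we have $\sum_{j\le k}\veps_j^2\|L-L_{k-j}\|=O(k^{2/\alpha-2\eta})$. Hence $S_{k-1}=Q_kL+O(k^{2/\alpha-2\eta})$, and \eqref{RATES} gives $\|r_k\|\le k^{-1/\alpha-2\eta+o(1)}$. Inside the windows, we still have $\|r_k\|\le k^{-1/\alpha+o(1)}$, and the windows contain at most $n^{\alpha\eta+o(1)}$ indices up to $n$. Both claims on $r_k$ follow.

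Now let $M_k^1=M_k-M_k^0=M_0+\sum_{j\le k}\Phi_{j-1}^1\veps_j$. By \eqref{SUMS} and H\"older's inequality, $\sum_{j<k}\|\Phi_j^1\|^\alpha=O(k)$ a.s. By predictable stopping, we may assume that this sum is at most $Tk$ for a constant $T$, and then let $T\to\infty$.

Lemma \ref{A1} shows that $\xi_m=2^{-m}\max_{k\le2^m}\|M_k^1-M_0\|^\alpha$ satisfies $\dP(\xi_m>t)\le C_T/t$. So $\|M_n^1\|=O_{\dP}(n^{1/\alpha})$. By \eqref{XI} and Lemma \ref{A2},
$$\sum_{k\le n}\frac{\|M_k^1\|^\alpha}{Q_k^\alpha}+\max_{k\le n}\frac{\|M_k^1\|^\alpha}{Q_k^{\alpha/2}}\le(\log n)^{1+o(1)}\qquad\text{a.s.}$$
By Abel summation, the logarithmic average of $(k/\log k)\|M_k^1/Q_k\|^\alpha$ then tends to zero a.s. Thus $M^1$ is negligible in each statement of Lemmas \ref{A3} and \ref{A4}.
\end{proof}

\noindent\textit{Proof of Theorems \ref{T2} and \ref{T3}.} By Lemma \ref{B3}, we may replace $\wh\theta_k-\theta$ by $L^{-1}M_k/Q_k$ in both statements. Theorem \ref{T2} then follows from Lemma \ref{A3}. Theorem \ref{T3} follows from Lemma \ref{A4}, applied to the norm $y\mapsto\phi(L^{-1}y)$.\hfill$\square$

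\medskip
We now decompose the regret according to the large indices. Put
$$y_j=\frac{M_{j-1}}{Q_{j-1}},\qquad\tau_j=\frac{\veps_j^2}{Q_{j-1}},\qquad\zeta_j=\sum_{l\ge1}\rho^l|\veps_{j+l}|.$$
For $\tau\ge0$, define
$$\phi_\tau(y)^2=\sum_{i\ge0}\bigl(y^T(L+\tau L_i)^{-1}g_i\bigr)^2.$$
We have $\|(L+\tau L_i)^{-1}g_i\|\le C\rho^i$, so $\phi_\tau(y)\le C\|y\|$ uniformly in $\tau$. Finally, set
$$H_j=\veps_j^2\,\phi_{\tau_j}(y_j)^2,\qquad J_j=\tau_j^2(\|\Phi_{j-1}\|+\zeta_j)^2.$$

\begin{lem}\label{B4}
Almost surely,
\begin{equation}\label{DEC}
\cR_n^{1/2}-\Bigl(\sum_{j\le n}H_j\Bigr)^{1/2}\le C\Bigl(\sum_{j\le n}J_j\Bigr)^{1/2}+O(1).
\end{equation}
The same bound holds for the absolute value of the left side when $n$ lies in no window. Moreover, $\sum_{j\le n}J_j$ is $o_{\dP}(\ell_n^{2/\alpha})$, and it is a.s.\ at most $(\log n)^{4/\alpha+o(1)}$.
\end{lem}

\begin{proof}
By Lemma \ref{A2},
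$$\sum_{j\le n,\ j\text{ not large}}\veps_j^2\le n^{(1/\alpha-\eta)(2-\alpha)}\sum_{j\le n}|\veps_j|^\alpha\le n^{2/\alpha-\eta(2-\alpha)+o(1)}.$$
Outside the windows, the large indices make a bounded contribution to $\Phi_k^0$. So the sum of $\|\Phi_k\|^2$ over $k\le n$ outside the windows is $O(n^{2/\alpha-\eta'})$ for some $\eta'>0$. By \eqref{RATES}, the sum of $\pi_k^2$ over all $k$ outside the windows is finite. For the same reason, so is the sum of $H_j$ over all $j$ which are not large.

Now let $j$ be large and satisfy \eqref{ISO}, and let $k=j+i$ with $0\le i\le w_j$. From \eqref{ISO}, \eqref{SUMS} and \eqref{SAPP}, for every $\epsilon>0$,
\begin{align*}
\Phi_k&=\veps_jg_i+O(j^{1/2}),\\
S_{k-1}&=Q_{j-1}(L+\tau_jL_i)+O(j^{2/\alpha-\beta+\epsilon}),\\
M_k&=M_{j-1}+\veps_j\xi_{j,i}+O(j^{1/2+2\eta+\epsilon}),
\end{align*}
where $\xi_{j,i}=\Phi_{j-1}+\sum_{l=1}^ig_{l-1}\veps_{j+l}$. Both $S_{k-1}$ and its approximation have inverses of norm at most $j^{-2/\alpha+o(1)}$. Since $\pi_k=-M_k^TS_{k-1}^{-1}\Phi_k$, we obtain
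\begin{equation}\label{PISTAR}
|\pi_{j+i}-\pi_{j,i}^*|\le j^{-\beta+2\eta+o(1)},\qquad\pi_{j,i}^*=-(\veps_jy_j+\tau_j\xi_{j,i})^T(L+\tau_jL_i)^{-1}g_i.
\end{equation}
These errors are square summable over all windows, because $\alpha\eta+4\eta<2\beta$. The terms $\pi_{j,i}^*$ with $i>w_j$ are also square summable, because of the factor $\rho^i$. As $\|\xi_{j,i}\|\le\|\Phi_{j-1}\|+C\zeta_j$, the triangle inequality in $\ell^2$ gives \eqref{DEC}. It gives the reverse bound too when no window is cut at time $n$.

It remains to bound $\sum J_j$. The variable $\zeta_j$ is independent of $\cF_j$, and $\dE[\zeta_j^{\alpha/2}]\le C$. By \eqref{TR},
$$\dE[1\wedge J_j/t^2\mid\cF_{j-1}]\le Ct^{-\alpha/2}\chi_j,\qquad\chi_j=(1+\|\Phi_{j-1}\|^{\alpha/2})\,Q_{j-1}^{-\alpha/2}.$$
Multiply by the predictable indicator of $\{\chi_1+\dots+\chi_j\le a\}$ and sum over $j$. This gives
\begin{equation}\label{LENG}
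\dP\Bigl(\sum_{j\le n}J_j>t^2,\ \sum_{j\le n}\chi_j\le a\Bigr)\le Ca\,t^{-\alpha/2}.
\end{equation}
By \eqref{SUMS}, almost surely $\sum_{j\le n}\chi_j=O\bigl(\sum_{2^m\le n}2^mQ_{2^m-1}^{-\alpha/2}\bigr)$. By Lemma \ref{A2}, this is $O_{\dP}(\log n)$, and it is a.s.\ at most $(\log n)^{1+o(1)}$.

Since $\log n=o(\ell_n^{1/2})$, taking $t=\epsilon\ell_n^{1/\alpha}$ in \eqref{LENG} proves the bound in probability. For the almost sure bound, take $a=(\log n)^{1+\epsilon}$ and $t^{\alpha/2}=(\log n)^{1+2\epsilon}$. Then apply Borel--Cantelli along $n=2^{2^m}$ and use monotonicity.
\end{proof}

\noindent\textit{Proof of Theorem \ref{T4}.} By Lemma \ref{B4}, it suffices to find the limit law of $\ell_n^{-2/\alpha}\sum_{j\le n}H_j$.

As $\tau\to\infty$, the matrix $(I_\delta+\tau\sum_{l<i}h_lh_l^T)^{-1}$ tends to the orthogonal projection onto the orthogonal complement of $h_0,\dots,h_{i-1}$. Hence $(L+\tau L_i)^{-1}g_i\to L^{-1/2}\check h_i$, which is zero for $i\ge\delta$. By dominated convergence, $\phi_\tau$ tends uniformly on the unit sphere to the norm
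$$\phi(y)=\Bigl(\sum_{i<\delta}\langle L^{-1/2}y,\check h_i\rangle^2\Bigr)^{1/2}.$$
By \eqref{CONST}, $\sum_j\phi(g_j)^\alpha=D_\alpha$. Lemmas \ref{A4} and \ref{B3} therefore give, in probability,
\begin{equation}\label{COMP}
\frac1{\ell_n}\sum_{j\le n}\phi(y_j)^\alpha\to K_\alpha D_\alpha,\qquad\varpi_n=\ell_n^{-1/\alpha}\max_{j\le n}\|y_j\|\sqrt{Q_{j-1}}\to0.
\end{equation}

Fix $\lambda>0$ and put $p_j=\dE[1-\exp(-\lambda\ell_n^{-2/\alpha}H_j)\mid\cF_{j-1}]$. By \eqref{TR}, $\max_{j\le n}p_j\le C\varpi_n^\alpha$. For a constant $T$, the event $\{\tau_j\le T\}$ contributes to $p_j$ at most
$$C\ell_n^{-2/\alpha}\|y_j\|^2(TQ_{j-1})^{1-\alpha/2}\le C_T\,\varpi_n^{2-\alpha}\|y_j\|^\alpha/\ell_n.$$
By \eqref{COMP}, the sum of these contributions tends to zero in probability. The same is true if $H_j$ is replaced by $\veps_j^2\phi(y_j)^2$.

On $\{\tau_j>T\}$, the variable $H_j$ lies between $(1-\epsilon_T)\veps_j^2\phi(y_j)^2$ and $(1+\epsilon_T)\veps_j^2\phi(y_j)^2$, where $\epsilon_T\to0$ as $T\to\infty$. Moreover, by (H2),
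$$\dE[1-\exp(-s\veps^2)]\sim c\,\Gamma(1-\alpha/2)s^{\alpha/2}\qquad\text{as }s\to0.$$
Using \eqref{COMP} and then letting $T\to\infty$, we obtain
$$\sum_{j\le n}p_j\longrightarrow\gamma=c\,\Gamma(1-\alpha/2)K_\alpha D_\alpha\lambda^{\alpha/2}\qquad\text{in probability.}$$

The products $\prod_{j\le k}\exp(-\lambda\ell_n^{-2/\alpha}H_j)/(1-p_j)$, $k\le n$, form a martingale of mean one. Stop it just before the predictable product $\prod_{j\le k}(1-p_j)$ falls below $\exp(-\gamma-1)$. The stopped martingale is bounded. The full product $\prod_{j\le n}(1-p_j)$ tends to $\exp(-\gamma)$ in probability, so the probability of stopping early tends to zero. Hence
$$\dE\Bigl[\exp\Bigl(-\lambda\ell_n^{-2/\alpha}\sum_{j\le n}H_j\Bigr)\Bigr]\longrightarrow\exp(-\gamma),$$
which is the Laplace transform of $(cK_\alpha D_\alpha)^{2/\alpha}Z_0$ at $\lambda$.\hfill$\square$

\medskip
\noindent\textit{Proof of Theorem \ref{T1}.} The bounds \eqref{STAB} are contained in Lemma \ref{B2}. By \eqref{UP0} and Lemma \ref{B3}, $\sum_{j\le n}\|y_j\|^\alpha\le(\log n)^{2+o(1)}$ a.s. Lemma \ref{A1} then gives
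$$\sum_{j\le n}H_j\le C\sum_{j\le n}\|y_j\|^2\veps_j^2\le(\log n)^{4/\alpha+o(1)}.$$
With Lemma \ref{B4}, this is the upper bound in \eqref{EXPO}.

For the lower bound, write $\pi_{j,0}^*=-\psi_j\veps_j-\psi_j'\veps_j^2$, where $\psi_j=u^TL^{-1}y_j$ and $\psi_j'$ are predictable. Since $u^TL^{-1}g_0>0$, the image of $\mu$ under $y\mapsto u^Ty$ has unbounded support. By Lemmas \ref{A3} and \ref{B3}, there is a constant $c_1>0$ such that, a.s.\ for all large $n$,
$$\sum_{\sqrt n\le j\le n}\frac1j\,\ind_{\{|\psi_j|^\alpha\ge(\log j)/j\}}\ge c_1\log n.$$

Fix a small $\epsilon>0$ and put $t=(\log n)^{2/\alpha-\epsilon}$. Consider the events
$$\mathcal A_j=\{|\pi_{j,0}^*|\ge|\psi_j\veps_j|>t\}.$$
For at least one sign of $\veps_j$, the two terms of $\pi_{j,0}^*$ do not have opposite signs. By symmetry,
$$\dP(\mathcal A_j\mid\cF_{j-1})\ge\tfrac12c_0\bigl(1\wedge|\psi_j/t|^\alpha\bigr).$$
So, a.s.\ for all large $n$, the sum of these conditional probabilities over $\sqrt n\le j\le n$ is at least $c_2(\log n)^{\alpha\epsilon}$, with $c_2>0$ constant.

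For adapted events, the probability that none occurs while their conditional probabilities sum to at least $s$ is at most $\exp(-s)$. By Borel--Cantelli, a.s.\ for all large $n$ of the form $2^m$, some $\mathcal A_j$ with $\sqrt n\le j\le n$ occurs. This index $j$ is large, because $|\psi_j|\le j^{-1/\alpha+o(1)}$. By \eqref{PISTAR}, $|\pi_j|\ge t-o(1)$, so $\cR_n\ge t^2/2$. As $\cR_n$ is nondecreasing and $\epsilon$ is arbitrary, \eqref{EXPO} follows.\hfill$\square$

\medskip
\noindent\textit{Proof of Corollary \ref{C1}.} By Minkowski's inequality,
$$\bigl|(nC_n(m))^{1/2m}-(n\Gamma_n(m))^{1/2m}\bigr|\le\cR_n^{1/2}.$$
The existence of large indices for every small $\eta$ shows that, almost surely, $(n\Gamma_n(m))^{1/2m}\ge\max_{k\le n}|\veps_k|\ge n^{1/\alpha-o(1)}$. We conclude by \eqref{EXPO}.\hfill$\square$

\end{document}
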